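\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\begin{document}

\title{The information entropy of an $N$-level state\\ from a two-level average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any state of a system with finitely many levels, the Shannon entropy
of a measurement, averaged uniformly over orthonormal bases, is known to
be a harmonic sum plus the subentropy. We give an elementary proof of this
formula. It rests on two rules: the behavior of the entropy under
rescaling of the eigenvalues, and the freedom to replace two eigenvalues
by a common value that is uniformly distributed between them. Both terms
of the formula follow by finite recursions. The only distribution that has
to be identified is that of the height on the Bloch sphere, and no
integral is evaluated.
\end{abstract}

A quantum state $\rho$ assigns probabilities to the outcomes of a
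measurement only after a basis $\{e_i\}$ has been chosen. An entropy that
belongs to the state alone is obtained by averaging over this choice. For
an $N$-level system, Stotland, Pomeransky, Bachmat and Cohen \cite{SPBC}
define the {\em information entropy} as
\begin{equation}\label{def}
S[\rho]=\overline{\sum_{i=1}^N f\big(\langle e_i|\rho|e_i\rangle\big)},
\qquad f(s)=-s\ln s,\quad f(0)=0,
\end{equation}
where the bar is the unitarily invariant average over orthonormal bases.
Their main result is an explicit formula for this average. If
$p_1,\dots,p_n$ are the nonzero eigenvalues of $\rho$, then
\begin{equation}\label{main}
S[\rho]=S_0(N)+F(p_1,\dots,p_n),
\end{equation}
with
\begin{equation}\label{terms}
S_0(N)=\sum_{k=2}^N\frac1k,
\qquad
F(p_1,\dots,p_n)=\sum_{r=1}^n f(p_r)\prod_{r'\ne r}\frac{p_r}{p_r-p_{r'}} .
\end{equation}
When eigenvalues coincide, $F$ is understood as a limit. In \cite{SPBC}
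the two terms are called the minimum uncertainty entropy and the excess
statistical entropy. The formula goes back to Wootters \cite{W} and to
Jozsa, Robb and Wootters \cite{JRW}, who named $F$ the {\em subentropy};
see \cite{DDJB} for an account.

The derivations known to us carry out an integration over all $N$ levels.
In \cite{SPBC} the density of an outcome probability is found by Fourier
and contour integrals, and is then integrated against $f$. In \cite{MZ}
its moments are computed and differentiated with respect to their order.
Two shorter routes are available today. One uses the uniform distribution
of the squared amplitudes on a simplex \cite{Sy}, the Genocchi--Hermite
formula for integrals over that simplex \cite[Sec.~9]{dB}, and the
$(N{-}1)$th derivative of $x^N\ln x$; compare \cite[Sec.~2.2]{ZZM}. The
other passes to a Gaussian vector \cite{MS}, \cite[Lemma~3]{P}. It uses a
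logarithmic moment of the gamma distribution, a Laplace transform and an
integral representation of the logarithm, and arrives at a half-line
integral that is then identified with $F$ \cite{JM}.

In this Letter we prove Eq.~(\ref{main}), for every finite $N$ and every
$\rho$, without any of these tools. We first establish two rules that the
average obeys. We then deduce the entropy of a pure state, and finally
that of a general mixture. None of the cited results is used in the proof.

Each vector of a random basis is a uniformly distributed unit vector
$\Psi\in\mathbb{C}^N$. Hence, in the eigenbasis of $\rho$, the average
in Eq.~(\ref{def}) becomes
\begin{equation}\label{sphere}
S(p_1,\dots,p_N)=N\,\overline{f\Big(\sum_{r=1}^N p_r|\Psi_r|^2\Big)} .
\end{equation}
We take this as the definition of $S(p)$ for all $p_r\ge0$, {\em whatever
their sum}. It is a continuous and symmetric function. The dimension $N$
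stays fixed throughout the proof, and zero entries may be left out of the
notation. Thus $S(1)$ is the entropy of a pure state.

The first rule concerns {\em scaling}. Since
$f(\lambda s)=\lambda f(s)+sf(\lambda)$, and $\overline{|\Psi_r|^2}=1/N$
by symmetry, we have for $\lambda>0$
\begin{equation}\label{scale}
S(\lambda p)=\lambda S(p)+f(\lambda)\sum_r p_r .
\end{equation}

The second rule concerns the {\em merging} of two levels. Let $N\ge2$, let
$a,b\ge0$ be the first two entries of $p$, and let $q$ denote the list of
the others. Then
\begin{equation}\label{merge}
(a-b)\,S(a,b,q)=\int_b^a S(x,x,q)\,dx .
\end{equation}
To see this, regard $(\Psi_1,\Psi_2)$, which is almost surely nonzero, as
an unnormalized spin $1/2$ state, with angles $(\theta,\varphi)$ on the
Bloch sphere. In these terms
\[
a|\Psi_1|^2+b|\Psi_2|^2=x\,\big(|\Psi_1|^2+|\Psi_2|^2\big),
\qquad x=\frac{a+b}{2}+\frac{a-b}{2}\cos\theta .
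\]
The distribution of $\Psi$ is invariant under $SU(2)$ acting on the first
two components. This action produces every rotation of the Bloch sphere,
and it changes neither $|\Psi_1|^2+|\Psi_2|^2$ nor $\Psi_3,\dots,\Psi_N$.
The direction $(\theta,\varphi)$ is therefore isotropic and independent of
those quantities. The element of area is $d(\cos\theta)\,d\varphi$, so $x$
is uniformly distributed between $b$ and $a$. At fixed $x$ the right side
of Eq.~(\ref{sphere}) is $S(x,x,q)$, and the remaining average over $x$
gives Eq.~(\ref{merge}).

We can now find the entropy of a pure state. Let $u_n=S(1,\dots,1)$, with
$n$ entries equal to one. Note that $u_N=Nf(1)=0$. Setting $b=0$ in
Eq.~(\ref{merge}) and differentiating at $a>0$, we get
\[
a\,\frac{\partial}{\partial a}S(a,q)=S(a,a,q)-S(a,q).
\]
So for $1\le n<N$ the function $S(p_1,\dots,p_n)$ of $n$ positive
variables has continuous partial derivatives, and at $(1,\dots,1)$ each of
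them equals $u_{n+1}-u_n$. At this point $p$, the derivative of
Eq.~(\ref{scale}) at $\lambda=1$ reads
\[
n\,(u_{n+1}-u_n)=u_n-n,
\qquad\mbox{that is,}\qquad
\frac{u_n}{n}=\frac{u_{n+1}}{n+1}+\frac1{n+1}.
\]
Descending from $u_N=0$ we obtain
\begin{equation}\label{harm}
\frac{u_n}{n}=\sum_{n<k\le N}\frac1k,
\qquad\mbox{and in particular}\qquad S(1)=S_0(N).
\end{equation}

For a general mixture we write $\int_b^a=\int_0^a-\int_0^b$ in
Eq.~(\ref{merge}), and apply the same equation to each of the two pieces:
\begin{equation}\label{rec}
(a-b)\,S(a,b,q)=a\,S(a,q)-b\,S(b,q).
\end{equation}
For distinct positive entries this recursion expresses the entropy at rank
$n\ge2$ through the entropy at rank $n-1$. We claim that its solution, for
$1\le n\le N$, is
\begin{equation}\label{sol}
S(p_1,\dots,p_n)=S(1)\sum_r p_r+F(p_1,\dots,p_n).
\end{equation}
For $n=1$ this is the scaling rule, because $F(p_1)=f(p_1)$. Both
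$\sum_r p_r$ and $F$ satisfy the recursion (\ref{rec}), as one sees by
substitution (see the appendix). Hence Eq.~(\ref{sol}) follows by
induction on $n$. Since $S$ is continuous, Eq.~(\ref{sol}) also shows that
$F$ has a limit when entries coincide, and that the equality persists in
this limit. Taking $\sum_r p_r=1$ and using Eq.~(\ref{harm}) completes the
proof of Eq.~(\ref{main}).

The formula of \cite{SPBC} for a uniform mixture of $n$ orthogonal states
needs no limiting procedure. Equation~(\ref{scale}) with $\lambda=1/n$
turns Eq.~(\ref{harm}) into
\begin{equation}
S[\rho]=\ln n+\sum_{n<k\le N}\frac1k .
\end{equation}
Their universal bound follows too. For every state of rank $n$,
\begin{equation}
0\;\le\;F\;\le\;\ln n-S_0(n)\;<\;1-\gamma ,
\end{equation}
where $\gamma$ is Euler's constant. Indeed, concavity gives
$f(\sum_r p_r|\Psi_r|^2)\ge\sum_r p_r f(|\Psi_r|^2)$, so that
$S[\rho]\ge S(1)$. Next, $F$ does not involve $N$, so we may apply
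Eq.~(\ref{main}) with $N=n$, where no measurement has entropy above
$\ln n$. Finally, $\ln n-S_0(n)$ increases strictly to $1-\gamma$, because
$\ln(1+1/n)>1/(n+1)$.

The ingredients of the proof have a history. The uniform distribution of
the height on a sphere is Archimedes' theorem, and its use for a single
spin is standard. The scaling law of the subentropy can be found in
\cite[Prop.~A.3]{ZZM}. Unless $\rho$ is maximally mixed, the variable
$\langle\Psi|\rho|\Psi\rangle$ has a density, which is a B-spline with
knots at the eigenvalues \cite{GS,DGHPZ}. In that language
Eq.~(\ref{rec}) is the knot insertion identity \cite{B}, with the new knot
at zero. Its form for divided differences is traced to Cauchy and
Popoviciu in \cite[Sec.~3]{dB}. Equation~(\ref{merge}) is a relative of
the induction step in the proof of the Genocchi--Hermite formula, which is
the closest earlier argument. That step works on the simplex, lowers its
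dimension, and replaces the integrand by an antiderivative. Here the
dimension and the function $f$ never change, and only the rank varies. Our
contribution is the observation that this suffices: merging and scaling
determine the whole average, including the constant $S_0(N)$.

\vspace{3mm}

{\bf Summary:}
The information entropy of an $N$-level system is fixed by the scaling
rule, the merging rule, and its trivial value for the maximally mixed
state. Differentiating the merging rule gives the harmonic sum, one term
for each added level. Splitting its interval at zero gives the subentropy.
This also explains why the excess entropy does not depend on the
dimension: neither rule contains $N$, which enters Eq.~(\ref{sol}) only
through the number $S(1)$.

\vspace{3mm}

{\bf Appendix:}
We check that both terms of Eq.~(\ref{sol}) obey the recursion
(\ref{rec}), when $a$, $b$ and the entries of $q$ are positive and
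distinct. If $Q$ is the sum of the entries of $q$, the statement for
$\sum_r p_r$ is
\[
(a-b)(a+b+Q)=a(a+Q)-b(b+Q).
\]
For $F$ we compare the coefficients of $f(a)$, of $f(b)$, and of $f(y)$
for each entry $y$ of $q$. The factors of the product in
Eq.~(\ref{terms}) for which $p_{r'}$ belongs to $q$ are common to the two
sides. After they are removed, the three comparisons read
\[
(a-b)\frac{a}{a-b}=a,\qquad
(a-b)\frac{b}{b-a}=-b,\qquad
\frac{(a-b)\,y^2}{(y-a)(y-b)}=\frac{ay}{y-a}-\frac{by}{y-b},
\]
and each of them is an identity.

\end{document}
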